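# NEW INFLUENCE IS NOT USEFUL INFLUENCE: HOW MUCH DATA REPLICATES EVERY HARMLESS MIXTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many examples must be kept to reproduce every improvement that a pool can deliver without hurting any capability? The no-arbitrage analysis of data selection asks a selected set to replicate each candidate. This can take exponentially many examples even when $K$ of them, one per capability, reproduce every harmless mixture. We study the *markup* of a set: the largest factor by which using it instead of the pool raises the cost of a harmless first-order improvement. For $K$ capabilities and any budget $B\ge K$ polynomial in $K$, the best worst-case markup is $\Theta(K^2/B+\sqrt K)$, and at $B=K$ it is exactly $K$. Reaching markup $O(\sqrt K)$ therefore takes $\Theta(K^{3/2})$ examples, whereas $2K$ suffice if no example hurts a capability. If one stores $m\le K$ fixed mixtures instead of examples, the best markup is $\Theta((K/m)\log 2m+\sqrt K)$, and the logarithm is necessary. All results concern one step with free reweighting.

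## 1 INTRODUCTION

Anonymous (2026) describe a training example by its first-order effects on $K$ capabilities. A candidate is new if no mixture of selected examples matches it on every capability at the same cost, and a selection is complete when no candidate is new. Their payoffs are signed: an example that helps one class often hurts another.

Completeness asks us to reproduce these harmful trade-offs too. A user who will not accept a regression needs only the mixtures in which the harms cancel. This suggests a different question: how small can a set be and still reproduce all of those mixtures, whichever capabilities the user later favors?

**To reproduce a harmless mixture, a selection must also keep the examples that cancel its side effects, and their number obeys a sharp worst-case law.** We prove three results.

- **New examples can be useless.** Greedy gap maximization can make exponentially many picks, each with a large gap, without lowering the cost of any harmless improvement (Proposition 2).
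- **The best markup is of order $K^2/B+\sqrt K$.** The second term is present with non-negative payoffs. The first is caused by harm, and appears as soon as an example can help two capabilities and hurt one (Theorem 1).
- **Fixed mixtures lose a logarithm.** A mixture needs at most $K$ examples, so one could spend a budget $mK$ on $m$ well-chosen mixtures. Unless their examples are recombined, the worst-case markup is larger by a factor of order $\log 2m$ for $m\le\sqrt K$ (Theorem 2).

## 2 RELATED WORK

**Replication and regret.** Payoffs, replication cost, supporting prices and the greedy rule NoArb are from Anonymous (2026), who prove no bound on the size of a nearly complete set away from rank one. With non-negative payoffs every mixture is harmless, and our problem becomes that of regret-minimizing sets (Nanongkai et al., 2010; Agarwal et al., 2017). The scale $\sqrt K$ is familiar from the approximation of monotone set functions (Goemans et al., 2009; Badanidiyuru et al., 2012). Our lower bound for that term uses the standard polynomial designs (Nisan & Wigderson, 1994).

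**Production and convexity.** A signed payoff is a production activity with inputs and outputs. The non-substitution theorem (Samuelson, 1951; Gale, 1960) implies that $K$ examples have markup one if each candidate helps at most one capability and some mixture helps all. Theorem 1 measures how badly this fails under joint production. Quantitative Helly theorems similarly trade the number of constraints against a dilation. For Euclidean diameter, Dillon & Soberón (2021) lose $\sqrt d$ with $2d^2$ sets by treating each coordinate separately. Treating each capability separately would cost order $K^2$ examples here.

**Sparsification.** Our upper bound uses a one-sided sparsification lemma of a familiar type. Munteanu & Omlor (2024) obtain logistic regression coresets whose size is linear, up to logarithms, in the dimension times an imbalance parameter. We need a version without logarithms and prove it in full. The idea of tracking a volume while segments are added to and subtracted from a body comes from the $\ell_1$ sparsifiers of Reis & Rothvoss (2026). We replace the volume by the entropic barrier (Bubeck & Eldan, 2015). The lemma is a tool; our contribution is the question and the matching bounds in Table 1.

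Table 1: **Worst-case markup**, for polynomial $B\ge K$ and for $m\le K$.

| Payoffs | Stored | Markup | Source |
|---|---|---|---|
| each helps at most one capability | $K$ examples | $1$ | non-substitution theorem |
| non-negative | $2K$ examples | $\Theta(\sqrt K)$ | standard methods (Sec. 4.3, App. A.2) |
| signed | $K$ examples | $K$ | Theorem 1(a) |
| signed | $B$ examples | $\Theta(K^2/B+\sqrt K)$ | Theorem 1(b,c) |
| signed or non-negative | $m$ mixtures | $\Theta((K/m)\log 2m+\sqrt K)$ | Theorem 2 |

## 3 HARMLESS MIXTURES, MARKUP, AND RECIPES

**Payoffs.** Each example $z$ of a finite pool $D$ has a payoff $r(z)\in\mathbb R^K$, where $K\ge4$. Costs equal one; other costs reduce to this case by dividing each payoff by its cost. A mixture $w\ge0$ has cost $\|w\|_1$ and payoff $r(w)=\sum_z w_zr(z)$. It is *harmless* if $r(w)\ge0$. Vector inequalities are coordinatewise, and $x^+=\max(x,0)$.

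For $S\subseteq D$, let $Q(S)=\{q\ge0: q^\top r(z)\le1\ \forall z\in S\}$ be the supporting prices. By LP duality, the replication cost of a vector $y$ is

$$C(y\mid S)=\min\{\|w\|_1: w\in\mathbb R^S_{\ge0},\ r(w)\ge y\}=\sup_{q\in Q(S)}q^\top y, \tag{1}$$

with value $\infty$ if no replication exists. A basic optimal solution uses at most $K$ examples. The arbitrage gap of $z$ is $C(r(z)\mid S)-1$. Anonymous (2026) also allow a cap $q\le\rho$ on prices, which we use only in Proposition 2.

**Definition 1** (Harmless region, markup). The *harmless region* of the pool and the *markup* of $S$ are

$$\mathcal H=\{y\ge0: C(y\mid D)\le1\},\qquad \lambda(S)=\sup_{y\in\mathcal H}C(y\mid S).$$

We write $\Lambda(K,B)=\sup_D\min_{|S|\le B}\lambda(S)$, the supremum being over pools of any size.

The region $\mathcal H$ is compact and convex, and $0\le y'\le y\in\mathcal H$ implies $y'\in\mathcal H$. The markup is unchanged when a capability is rescaled. A set with markup $\lambda$ can be reweighted to deliver, at equal cost, a $1/\lambda$ share of any harmless mixture's gain on every capability.

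### 3.1 Is new influence useful?

**Proposition 1** (Prices of the markup). *For $\lambda>0$, we have $\lambda(S)\le\lambda$ if and only if every $q\in Q(S)$ satisfies $q\le\lambda q'$ for some $q'\in Q(D)$.*

Completeness means $Q(S)=Q(D)$ (Anonymous, 2026, Theorem 2). Markup one asks only that the two price sets have the same downward closure. The difference can be exponential.

**Proposition 2** (Large gaps without use). *Let $K\ge8$ be divisible by four, and use the cap $\rho_k=M/\max_z r_k(z)^+$ of NoArb with any $M\ge1$. Some pool with payoffs in $\{-1,0,1\}^K$ has the following properties.*

*(i) A set of $K$ examples has markup one.*

*(ii) Every set of fewer than $e^{K/32}$ examples leaves a gap of at least $K/4-1$.*

*(iii) After $\lceil e^{K/32}\rceil$ picks of the largest gap, every $y\ge0$ has the same capped replication cost as it has for the empty set.*

### 3.2 How many examples are enough?

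**Theorem 1** (Optimal markup).

*(a) Smallest budget. $\Lambda(K,B)=\infty$ for $B<K$, and $\Lambda(K,K)=K$.*

*(b) Sufficiency. For every $B\ge K$,*

$$\Lambda(K,B)\le\sqrt K+10^6\,K^2/B.$$

*(c) Tightness. $\Lambda(K,B)\ge\lfloor K/2\rfloor^2/B$, even if every example helps two capabilities and hurts one. If $B\le K^\gamma$ for an integer $\gamma\ge1$, then also $\Lambda(K,B)\ge\sqrt K/(10\gamma)$.*

The markup thus falls in inverse proportion to the budget until $B$ is of order $K^{3/2}$. After that, no polynomial budget gains more than a constant factor. Part (b) uses the following tool.

**Lemma 1** (Few constraints bound the total violation). *For $v_1,\dots,v_N\in\mathbb R^d$ and $0<\varepsilon\le1$, there is a set $S$ of at most $10^5d/\varepsilon$ indices such that, for every $f\in\mathbb R^d$,*

$$f^\top v_i\le0\ \ \forall i\in S\quad\Longrightarrow\quad\sum_{i=1}^N(f^\top v_i)^+\le\varepsilon\sum_{i=1}^N|f^\top v_i|.$$

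The first power of $1/\varepsilon$ matters. With size $d/\varepsilon^2$, our argument would reach markup $O(\sqrt K)$ only at budgets of order $K^2$.

### 3.3 Are a few fixed mixtures enough?

A *recipe* is a point of $\mathcal H$, delivered by a mixture whose proportions are frozen. Given recipes $u_1,\dots,u_m$, treat them as examples of unit cost in (1) and define their markup as before. Let $\Lambda_{\rm rec}(K,m)$ be the worst case, over pools, of the best markup of $m$ recipes. Each recipe needs at most $K$ examples, so $\Lambda(K,mK)\le\Lambda_{\rm rec}(K,m)$.

**Theorem 2** (Optimal markup of recipes). *For $1\le m\le K$, with absolute constants,*

$$\Lambda_{\rm rec}(K,m)=\Theta\Big(\frac Km\log 2m+\sqrt K\Big).$$

*The lower bound holds for non-negative payoffs.*

So markup $O(\sqrt K)$ takes $\Theta(\sqrt K\log K)$ recipes, far fewer than one per capability. The theorem also shows that Theorem 1(b) cannot be obtained by combining $B/K$ whole mixtures.

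## 4 CONSTRUCTIONS: TESTING THE BOUNDS

This section proves Proposition 2 and the lower bounds of Theorem 1. Appendix A contains the other proofs. We write $e_k$ for the standard basis vectors and identify examples with their payoffs.

### 4.1 Q1: What can $K$ examples guarantee? (Theorem 1(a))

In the pool $\{e_1,\dots,e_K\}$, every proper subset has infinite markup. This settles $B<K$.

For $B=K$, fix $s\in(1/K,1)$. Take the $K+1$ examples $g=s\mathbf 1$ and $g_k=g+L(e_k-g)$, with $L>1$ so large that each $g_k$ has a negative coordinate sum. Each $e_k$ lies between $g$ and $g_k$, so $e_k\in\mathcal H$.

A set that omits $g$ has no nonzero harmless mixture. In a set that omits $g_k$, every example has $k$-th coordinate at most $s$, so $e_k$ costs at least $1/s$. Letting $s\downarrow1/K$ gives $\Lambda(K,K)\ge K$.

### 4.2 Q2: Where does $K^2/B$ come from? (Theorem 1(c))

Let $n=\lfloor K/2\rfloor$. Use $n$ target capabilities, with basis vectors $e_k$, and $n$ others arranged in a cycle, with basis vectors $e'_j$ for $j\in\mathbb Z_n$. The pool consists of the $n^2$ examples

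$$z_{kj}=e_k+e'_j-e'_{j+1}.$$

Averaging over $j$ shows that $e_k\in\mathcal H$.

Let $W_j=\sum_kw_{kj}$. A harmless mixture has $W_j\ge W_{j-1}$ all around the cycle, so every $W_j$ equals $\|w\|_1/n$. No example can therefore carry more than a $1/n$ share of the weight. If $|S|\le B$, some target $k$ is helped by at most $B/n$ selected examples. Every harmless mixture on $S$ then has $r_k(w)\le B\|w\|_1/n^2$, so $C(e_k\mid S)\ge n^2/B$.

### 4.3 Q3: Can a polynomial budget beat $\sqrt K$? (Theorems 1(c) and 2)

Choose a prime $p$ with $\sqrt K/2\le p\le\sqrt K$, and put $t=4\gamma$. Since $K\le4p^2\le p^4$, we have $K^\gamma\le p^t$. We show that $m\le p^t$ recipes can be forced to have markup at least $p/(t+1)\ge\sqrt K/(10\gamma)$. This is trivial unless $t<p$.

Index $p^2$ of the capabilities by $\mathbb F_p^2$. The payoffs are the indicators of the graphs of the $p^{t+1}$ polynomials of degree at most $t$. Two graphs share at most $t$ points.

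Let $u_j\le r(w^j)$ with $\|w^j\|_1\le1$. Some example $z$ has $\sum_jw^j_z\le1/p$. The price $q=r(z)$ satisfies $q^\top u_j\le pw^j_z+t\le t+1$ for all $j$, while $q^\top r(z)=p$. The bound follows from (1). Every example of this pool is itself a recipe, so the bound also holds for sets of examples.

### 4.4 Q4: Can the largest gaps be useless? (Proposition 2)

Write $K=4n$, split the capabilities into $n$ blocks of four, and consider the sets $A$ with one element in each block. By Hoeffding's inequality, at most an $e^{-n/8}$ fraction of them meet a given one in more than $n/2$ elements. Greedy packing gives a family $\mathcal A$ of at least $e^{K/32}$ sets whose pairwise intersections have size at most $n/2$.

The pool consists of $e_1,\dots,e_K$ and $z_A=2\cdot\mathbf 1_A-\mathbf 1$ for $A\in\mathcal A$. The cap is $M\mathbf 1$.

(i) Each $z_A$ has a negative coordinate sum. Hence $\mathcal H=\{y\ge0:\sum_ky_k\le1\}$, and $\{e_1,\dots,e_K\}$ has markup one.

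(ii) The price $\mathbf 1_A$ values $z_A$ at $n$, every other $z_{A'}$ at most at zero, and every $e_k$ at most at one. So an omitted $z_A$ has gap at least $n-1$.

(iii) While no $e_k$ is selected, the price $M\mathbf 1_A$ gives each unselected $z_A$ a gap of at least $Mn-1>0$. Each $e_k$ has gap at most $M-1$, so the greedy takes all the $z_A$ first. Throughout these picks the price $M\mathbf 1$ remains supporting, and every $y\ge0$ costs $M\sum_ky_k$. □

## 5 DISCUSSION, LIMITATIONS AND CONCLUSION

**Discussion.** The gap judges one candidate at a time, but harmlessness is a property of groups. In Section 4.4, examples with large gaps are never needed. In Section 4.2, no example can be used until a whole cycle has been selected.

**Limitations.** (i) The results concern first-order payoffs with free reweighting and say nothing about trained accuracy. (ii) They are worst-case bounds, and real pools may be much easier. (iii) The upper bounds in Theorems 1(b) and 2 are existence results; we claim no efficient algorithm and have not optimized the constants. (iv) We do not determine the markup at superpolynomial budgets.

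**Conclusion.** Replicating every candidate within a factor $o(K)$ can take exponentially many examples. Replicating every harmless mixture within a factor $O(\sqrt K)$, the best that polynomial budgets allow, takes $\Theta(K^{3/2})$.

## AI USE STATEMENT

An AI model wrote this paper and its proofs. The proofs have not been machine-checked, and no experiments were run.

## A PROOFS

In the upper bounds, $I$ is the set of capabilities on which some point of $\mathcal H$ is positive. We may assume $I\ne\emptyset$, since otherwise every markup is zero. We rescale so that $\max_{y\in\mathcal H}y_k=1$, and hence $e_k\in\mathcal H$, for each $k\in I$.

### A.1 Proof of Proposition 1

If the price condition holds, (1) gives $C(y\mid S)\le\lambda C(y\mid D)$ for all $y\ge0$.

If it fails at $q\in Q(S)$, some $y$ strictly separates $q/\lambda$ from the polyhedron $Q(D)-\mathbb R^K_{\ge0}$. Necessarily $y\ge0$ and $y\neq0$, and $C(y\mid S)\ge q^\top y>\lambda C(y\mid D)$. Here $0<C(y\mid D)<\infty$, so rescaling $y$ gives $\lambda(S)>\lambda$. □

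### A.2 Proof of Theorem 1

Section 4 gives the lower bounds.

**(a)** The point $\frac1K\sum_{k\in I}e_k$ lies in $\mathcal H$ and dominates $y/K$ for every $y\in\mathcal H$. At most $K$ examples replicate it at cost at most one, so $\Lambda(K,K)\le K$.

**(b)** Put $\varepsilon=2\cdot10^5(K+1)/B$. If $\varepsilon>1/4$, then $B<10^6K$ and (a) suffices. So assume $\varepsilon\le1/4$. We select two groups of examples.

*A balanced mixture.* Let $u$ maximize the Nash product $\prod_{k\in I}u_k$ over $\mathcal H$. First-order optimality gives

$$\sum_{k\in I}y_k/u_k\le|I|\le K\qquad\text{for all }y\in\mathcal H. \tag{2}$$

Let $S_0$ be a set of at most $K$ examples that replicates $u$ at cost at most one.

*A shared set for all capabilities.* For each $k\in I$, choose a mixture $x^k$ with $\|x^k\|_1\le1$ and $r(x^k)\ge e_k$. Put $\mu=\sum_{k\in I}x^k$. Apply Lemma 1 to the vectors $\mu_z(r(z),1)\in\mathbb R^{K+1}$ to obtain a set $S_1$ with $|S_1|\le B/2$. Then $S=S_0\cup S_1$ has at most $B$ elements.

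Fix $q\in Q(S)$ and let $V=\sum_z\mu_z(q^\top r(z)-1)^+$. Since $\mu$ is harmless and costs at most $K$,

$$\sum_z\mu_z\,|q^\top r(z)-1|=2V-q^\top r(\mu)+\|\mu\|_1\le2V+K.$$

Lemma 1 with $f=(q,-1)$ gives $V\le\varepsilon(2V+K)$, so $V\le2\varepsilon K$. For each $k\in I$ we have $q_k\le q^\top r(x^k)\le1+\sum_zx^k_z(q^\top r(z)-1)^+$. Summing over $k$,

$$\sum_{k\in I}(q_k-1)^+\le V\le2\varepsilon K. \tag{3}$$

Now let $y\in\mathcal H$. As $0\le y_k\le1$, we have $q_ky_k\le(q_k-1)^++\sqrt{q_ky_k}$. Also $q^\top u\le1$, because $S\supseteq S_0$. By (3), Cauchy–Schwarz and (2),

$$q^\top y\le2\varepsilon K+\Big(\sum_{k\in I}q_ku_k\Big)^{1/2}\Big(\sum_{k\in I}\frac{y_k}{u_k}\Big)^{1/2}\le2\varepsilon K+\sqrt K.$$

Since $2\varepsilon K\le10^6K^2/B$, (1) completes the proof. □

With non-negative payoffs, one can instead let $S_1$ contain a best example for each capability. Then $q_k\le1$ on $I$, and the same calculation gives markup at most $\sqrt K$ with $2K$ examples.

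### A.3 Proof of Lemma 1

We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave real random variable $X$ with mean zero has $\Pr(X\le0)\ge1/e$ (Grünbaum's inequality; see Lovász & Vempala, 2007).

We may assume that the $v_i$ are nonzero and span $\mathbb R^d$. The hyperplanes $v_i^\perp$ cut $\mathbb R^d$ into pointed cones. Let $\mathcal F$ be the finite set of unit vectors on their extreme rays.

**Step 1: the potential.** For $h\in\mathbb R^{\mathcal F}$, define the bounded polytope $P(h)=\{x:f^\top x\le h(f)\ \forall f\in\mathcal F\}$ and

$$J(h)=\inf_{\theta\in\mathbb R^d}\ \log\int_{P(h)}e^{\theta^\top x}\,dx.$$

For fixed $\theta$ the integral is continuous and log-concave in $h$. So $J$ is upper semicontinuous and concave. If $h(f)\le0$ for some $f$, sending $\theta$ to infinity along $f$ gives $J(h)=-\infty$.

If $h>0$, the origin is interior to $P(h)$, and the objective is strictly convex and coercive in $\theta$. Its minimizer $\theta$ is unique and continuous in $h$. At this $\theta$, the probability density proportional to $e^{\theta^\top x}$ on $P(h)$ has mean zero.

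Let $\sigma(f)\ge0$ be the integral of this density over the facet with outer normal $f$, or zero if there is no such facet. The derivative of the log-integral in $h(f)$ is the corresponding normalized facet integral, which is jointly continuous in $h>0$ and $\theta$. By the envelope theorem, $\nabla J(h)=\sigma$. The divergence theorem, applied to the fields $e^{\theta^\top x}e_k$ and $e^{\theta^\top x}x$, gives

$$\sum_f\sigma(f)f=\theta,\qquad\sum_f\sigma(f)h(f)=d. \tag{4}$$

The second identity uses the zero mean. Write

$$\phi_i=\sum_f\sigma(f)(f^\top v_i)^+,\qquad b_i=\sum_f\sigma(f)|f^\top v_i|.$$

Then $0<\phi_i\le b_i$ because $P(h)$ is bounded, and $|\theta^\top v_i|\le b_i$ by (4).

**Step 2: the gain from one index.** Let $h>0$, $s_i=1/(15b_i)$ and $h'(f)=h(f)+s_i(f^\top v_i)^+$. We claim that

$$J(h')\ge J(h)+s_i\phi_i/22. \tag{5}$$

Put $P=P(h)$ and $P'=P+[0,s_iv_i]\subseteq P(h')$. Let $\nu$ be the probability measure on $P'$ with density proportional to $e^{\theta^\top x}$, where $\theta$ is the minimizer for $h$. Let $p=\nu(P'\setminus P)$. Integrating along lines parallel to $v_i$ gives

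$$g:=\frac p{1-p}=\phi_i\int_0^{s_i}e^{\tau\theta^\top v_i}\,d\tau .$$

Hence $e^{-1/15}s_i\phi_i\le g\le e^{1/15}/15<1/13$, and $0<p<1/14$.

Any linear function $X$ has $\nu$-integral zero over $P$. Therefore

$$\int e^X d\nu=1-p+\int_P(e^X-1-X)\,d\nu+\int_{P'\setminus P}e^X\,d\nu.$$

Both integrands are non-negative. The first exceeds $1/10$ on $E_1=P\cap\{X\le-1/2\}$. The second exceeds $1/10$ on $E_2=(P'\setminus P)\cap\{X>-1\}$.

Suppose that $\nu(E_1)$ and $\nu(E_2)$ are both below $p/2$. The log-concave function $G(\tau)=\nu(X\le-\tau)$ then satisfies $G(1/2)<3p/2$ and $G(1)>p/2$. So

$$G(0)\le G(1/2)^2/G(1)<9p/2<0.33.$$

But Grünbaum's inequality on $P$ gives $G(0)\ge(1-p)/e>0.34$, a contradiction.

Thus $\int e^Xd\nu\ge1-p+p/20$ for every linear $X$. Taking $X(x)=(\theta'-\theta)^\top x$ shows that $\int_{P'}e^{\theta'^\top x}dx\ge(1+g/20)\,e^{J(h)}$ for every $\theta'$. Finally,

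$$\log(1+g/20)\ge\tfrac{519}{520}\cdot\tfrac g{20}\ge s_i\phi_i/22,$$

which proves (5).

**Step 3: an extremal choice.** Put $\delta=\varepsilon/3$. For $t\in[0,2]$ and $w\in\mathbb R^N_{\ge0}$, define

$$h_{t,w}(f)=\sum_i(1-t+w_i)(f^\top v_i)^++(1+t)\,\delta\sum_i|f^\top v_i|.$$

Let $J_0$, $c_i$ and $b_i^0$ be the values of $J$, $\phi_i$ and $b_i$ at $h_{0,0}>0$. By (4), $\sum_ic_i+\delta\sum_ib_i^0=d$. Concavity gives

$$J(h_{t,w})\le J_0+t\sum_i(\delta b_i^0-c_i)+\sum_ic_iw_i\le J_0+2d+\sum_ic_iw_i. \tag{6}$$

Consider

$$\Phi(t,w)=J(h_{t,w})+45\,d\,t-2\sum_ic_iw_i-\frac\delta{330}\,|\operatorname{supp}w|.$$

This function is upper semicontinuous, and by (6) it tends to $-\infty$ as $\|w\|\to\infty$. Let $(t,w)$ be a maximizer. Then $\Phi(t,w)\ge\Phi(0,0)=J_0$, so $h_{t,w}>0$ on $\mathcal F$. By (6),

$$|\operatorname{supp}w|\le330\cdot92\,d/\delta\le10^5d/\varepsilon.$$

Evaluate $\phi_i$, $b_i$ and $s_i$ at $h_{t,w}$. Increasing $w_i$ by $s_i$ cannot increase $\Phi$, so (5) gives $s_i\phi_i/22\le2c_is_i+\delta/330$. Equivalently, $\phi_i\le44c_i+\delta b_i$. It follows that

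$$\partial_t\Phi=\sum_i(\delta b_i-\phi_i)+45d\ge45d-44\sum_ic_i>0,$$

and therefore $t=2$.

The function $h_{2,w}$ is linear on each cone and positive on its extreme rays, so it is non-negative on all of $\mathbb R^d$. That is,

$$\sum_i(f^\top v_i)^+\le\sum_iw_i(f^\top v_i)^++\varepsilon\sum_i|f^\top v_i|\qquad\text{for all }f.$$

Take $S=\operatorname{supp}w$. □

### A.4 Proof of Theorem 2

**Upper bound.** Choose $u_1,\dots,u_m\in\mathcal H$ to maximize $\prod_{k\in I}\bar u_k$, where $\bar u_k=\max_ju_{jk}$. Assign each $k\in I$ to a recipe that attains this maximum. Some recipe, say $u_1$, receives $n\le K/m$ capabilities.

For $y\in\mathcal H$, let $\tau_t$ be the $t$-th largest of the ratios $y_k/\bar u_k$, with $\tau_t=0$ for $t>|I|$. Fix $t\le|I|$ and replace $u_1$ by $(1-\beta)u_1+\beta y$, where $\beta=t/(t+n)$. This multiplies $t$ of the $\bar u_k$ by at least $\beta\tau_t$. It multiplies at most $n$ others by at least $1-\beta$ and decreases none of the rest. Since $(1-\beta)^n\ge e^{-t}$ (with $0^0=1$), maximality gives $(\beta\tau_t/e)^t\le1$. Hence

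$$\tau_t\le e\Big(1+\frac K{mt}\Big). \tag{7}$$

Give each recipe a weight equal to the largest ratio among its assigned capabilities, or zero if it has none. This replicates $y$ at cost at most

$$\sum_{t\le m}\tau_t\le em+e(K/m)(1+\log m),$$

which proves the bound for $m\le4\sqrt K$.

For larger $m$, use two such families, of sizes $m_0=\lceil\sqrt K\rceil$ and $m-m_0\ge m/2$. By (7), all but $m_0$ of the ratios for the first family are at most $2e$. That family replicates $y$ on those coordinates at cost at most $2em_0$. The second family replicates the remaining coordinates at cost at most $\sum_{t\le m_0}e(1+2K/(mt))$. Recipes are non-negative, so the two replications can be added. The total cost is $O(\sqrt K+(K/m)\log m)$.

**Lower bound.** Section 4.3 gives $\Omega(\sqrt K)$, which suffices for $m\ge K^{2/3}$. In the pool $\{e_1,\dots,e_K\}$, any $m$ recipes have $\bar u_k\le m/K$ for some $k$. Their markup is then at least $K/m$, which suffices for bounded $m$. So assume that $m$ exceeds a large absolute constant and $m\le K^{2/3}$.

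*The pool.* Put $s=\lfloor m^{1/6}\rfloor$ and $\ell=\sum_{t\le s}1/t\ge\frac16\log m$. Take $N=Km$ examples with payoffs

$$r(z)=\sum_{t=1}^s\frac1t\,e_{k_t(z)},$$

where all the $k_t(z)$ are independent uniform capabilities. Let $X_z(A)=|\{t:k_t(z)\in A\}|$. With positive probability, both of the following hold.

- **(P1)** Every set $A$ with $K/(8m)\le|A|\le Km^{-2/3}$ satisfies $\sum_z(X_z(A)-4)^+\le8|A|$.
- **(P2)** For every set $U$ with $|U|\le K/4$, at least $N/4$ examples satisfy $\sum_{k\in U}r_k(z)\le\ell/2$.

For (P1), we have $\Pr(X_z(A)\ge j)\le(s|A|/K)^j\le m^{-j/2}$. Thus

$$\mathbb E\,m^{(X_z(A)-4)^+/4}\le1+m^{-1}\sum_{j\ge5}m^{-j/4}\le1+m^{-2}.$$

By Markov's inequality, a fixed $A$ fails with probability at most $e^{K/m}m^{-2|A|}\le(e^8/m^2)^{|A|}$. There are at most $(8em)^j$ sets of each admissible size $j$. The total failure probability is at most $\sum_{j\ge1}(8e^9/m)^j<1/2$.

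For (P2), each example qualifies with probability at least $1/2$, again by Markov's inequality. Hoeffding's inequality and a union bound give failure probability at most $2^Ke^{-N/8}<1/2$. Fix a pool with both properties.

*A recipe has few large coordinates.* Let $a=\lfloor K/(4m)\rfloor\ge K/(8m)$ and $\eta=144/a$. We claim that every $u\in\mathcal H$ has fewer than $a$ coordinates above $\eta$.

Write $u\le r(w)$ with $\|w\|_1\le1$, and fix any set $A$ of size $a$. Each pair $(z,t)$ with $k_t(z)\in A$ contributes $w_z/t$ to one coordinate in $A$. For each $z$, mark four of its pairs, or all of them if it has fewer. The marked pairs contribute at most $4$ in total, and by (P1) at most $8a$ pairs are unmarked. Also, at most $\sum_zw_za/4\le a/4$ pairs contribute $4/a$ or more.

Each of the following therefore holds for at most $a/4$ coordinates of $A$:

- its marked pairs contribute more than $16/a$;
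- it has more than $32$ unmarked pairs;
- one of its pairs contributes at least $4/a$.

Some $k\in A$ avoids all three, and then $u_k\le16/a+32\cdot4/a=\eta$. This proves the claim.

*An example that every recipe serves badly.* Given recipes $u_1,\dots,u_m$, let $U$ be the set of coordinates at which some recipe exceeds $\eta$. By the claim, $|U|\le ma\le K/4$.

Each $u_j$ has coordinate sum at most $\ell\le s$. So it exceeds $\eta/s$ on at most $s^2/\eta\le Km^{-2/3}$ coordinates. Let $A_j$ be the set of these coordinates, enlarged to size $a$ if it is smaller. By (P1), at most $8Km^{1/3}<N/4$ examples have $X_z(A_j)>4$ for some $j$. By (P2), some example $z$ has $X_z(A_j)\le4$ for all $j$ and $\sum_{k\notin U}r_k(z)\ge\ell/2$.

Let $q$ be the indicator of $\operatorname{supp}r(z)\setminus U$. Then $q^\top r(z)\ge\ell/2$, while $q^\top u_j\le4\eta+s\cdot\eta/s=5\eta$ for every $j$. Since $r(z)\in\mathcal H$, (1) shows that the markup is at least

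$$\frac{\ell}{10\eta}=\Omega\Big(\frac Km\log m\Big).\qquad\square$$
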